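\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\Sh}{\operatorname{Sh}}

\title{All or Nothing? On Additive Fair Credit\\ When Creators Can Withhold Ideas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A theorem or a program can usually be built in several ways, each relying on different people. Doron-Arad and Mossel showed that Shapley's axioms, imposed construction by construction, force credit to ignore the unused constructions and can lead to arbitrarily small welfare. We keep efficiency, nullity, and symmetry, and impose additivity across independent results instead. This admits many rules. A rule sees only the set of disclosed constructions and divides the value of one of them. Any player may withhold an idea, that is, a family of new constructions that differ from known ones only on coalitions containing her.

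We prove that in an unbounded population exactly one such rule guarantees a positive fraction of the optimal welfare, and that this rule guarantees all of it. It realizes the best construction and pays the Shapley value of the game in which each coalition uses its own best construction. With $n$ players, any such rule that guarantees a fraction $\alpha$ is within relative $\ell_1$ distance $60m^3(1-\alpha)/(\alpha^2n)$ of this one on every result involving $m$ players. Continuity, monotonicity, and welfare maximization are not assumed.
\end{abstract}

The people on whom a piece of work depends are determined by the way it is carried out. The prime number theorem was first proved by complex analysis, following Riemann. Half a century later, Erd\H{o}s and Selberg proved it by elementary means~\cite{Selberg1949}. Someone who needs the theorem today can take either route, and will be indebted to different people in the two cases. Moreover, the list of routes is not given in advance. A route is on the list because somebody found it and chose to tell the others.

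Doron-Arad and Mossel~\cite{DM2026} asked whether routes that were not taken should earn credit, and whether fair credit can lead a creator to the socially best route. Their answer is negative: their extension of the axioms of Shapley~\cite{Shapley1953} singles out the Shapley value of the realized construction, under which welfare can be an arbitrarily small fraction of the optimum. They also observe that without additivity, and without its relaxation to submodularity, many rules are incentive compatible. They leave open how to choose among them.

In this paper, we return to both questions with two changes to the model. First, the additivity axiom of~\cite{DM2026} makes two results share one choice of construction. We let each result be built in its own way. The two axioms agree when there are no alternatives, but ours allows many kinds of counterfactual credit. Second, we let players withhold their own ideas. If all constructions are public, incentives can be aligned simply by making every payment proportional to the realized welfare. The harder task is to make the good constructions public.

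We show that in an unbounded population the outcome is all or nothing. One fair rule achieves the optimal welfare, and under every other fair rule welfare can be an arbitrarily small fraction of the optimum. Thus, asking for even one percent of the optimum determines the credit of every player, including those whose work was not used. This follows from a quantitative theorem for finite populations. We first review related work, and then give the model, the results, and their proofs.

\subsection*{Related work}
Additivity across independent decision problems, with payments that depend on unchosen alternatives, was studied by Green~\cite{Green2005} and by Chambers and Green~\cite{ChambersGreen2005}. In their setting an alternative is a vector of utilities. The rule that we arrive at is the analogue of the Shapley value of the stand-alone game~\cite{Moulin1992}, and we claim no novelty for the formula. Its good incentives are an instance of the coalitional monotonicity of the Shapley value~\cite{Young1985}. Withholding as a form of manipulation was studied by Postlewaite~\cite{Postlewaite1979}.

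The closest result is due to Curello and Jindani~\cite{CurelloJindani2026}. For convex, comprehensive sets of utility vectors, they characterize the Shapley value of the stand-alone game by exact welfare maximization, anonymity, a dummy axiom, Lipschitz continuity, additivity, and monotonicity in a player's own utility. Our alternatives are entire cooperative games, so neither theorem contains the other. The main difference is in the hypotheses. We assume none of welfare maximization, continuity, and monotonicity. In an unbounded population we derive all three from an arbitrarily weak welfare guarantee, and in a finite population we obtain a polynomial error bound. Like~\cite{ChambersGreen2005,CurelloJindani2026}, we use the standard passage from sets to their support functions. Their integral representation requires continuity, and we use a potential function in its place.

\subsection*{Model and Definitions}
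The set of players is $N=\{1,\ldots,n\}$ with $n\ge2$, or $N=\{1,2,\ldots\}$. In the second case we call the population \emph{unbounded}, and write $n=\infty$ and $1/n=0$. A \emph{game} is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\varnothing)=0$ that is \emph{carried} by some finite $M\subseteq N$, meaning that
\[
(\forall S\subseteq N)\qquad v(S)=v(S\cap M).
\]
For finite, nonempty $T\subseteq N$, let $u_T(S)=\mathbf 1_{\{T\subseteq S\}}$. We abbreviate $u_{\{1\}}$ to $u_1$, $u_{\{1,2\}}$ to $u_{12}$, and so on. Write $\Delta_iv(S)=v(S\cup\{i\})-v(S)$. The Shapley value is
\[
\Sh_i(v)=\sum_{S\subseteq M\setminus\{i\}}\frac{|S|!\,(|M|-|S|-1)!}{|M|!}\,\Delta_iv(S),
\]
where $M$ is any finite set that contains $i$ and carries $v$.

A \emph{result} is a finite, nonempty set $K$ of games, called its \emph{constructions}. In the notation of~\cite{DM2026}, $K=\{v(\cdot,x):x\in X\}$; here $X$ may vary, and the names of the constructions play no role. A set carries $K$ if it carries every $v\in K$. Define the \emph{envelope} of $K$, which is again a game, and the \emph{optimal welfare} by
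\[
v_K(S)=\max_{v\in K}v(S),\qquad W(K)=v_K(N).
\]
To obtain two independent results, one picks a construction for each. Their combination is therefore
\[
K+L=\{v+v':v\in K,\ v'\in L\}.
\]

\paragraph{Axioms.}
A \emph{credit rule} assigns to every result $K$ a vector $\phi(K)\in\mathbb R^N$. This is the credit that is finally paid when the disclosed constructions are $K$, after one of them has been realized. We assume nothing about how that construction is chosen. The rule does not depend on who disclosed a construction, or when. It is \emph{fair} if the following four axioms hold for all results $K,L$ and all distinct players $i,j$. The first two are \emph{nullity} and \emph{symmetry}, as in~\cite{DM2026}:
\begin{gather}
\bigl[(\forall v\in K)(\forall S\subseteq N\setminus\{i\})\ \Delta_iv(S)=0\bigr]\implies\phi_i(K)=0,\tag{N}\\
\bigl[(\forall v\in K)(\forall S\subseteq N\setminus\{i,j\})\ \Delta_iv(S)=\Delta_jv(S)\bigr]\implies\phi_i(K)=\phi_j(K).\tag{S}
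\end{gather}
The other two are \emph{efficiency} and \emph{additivity across independent results}:
\begin{gather}
(\exists r\in K)\qquad\sum_{k\in N}\phi_k(K)=r(N),\tag{E}\\
\phi(K+L)=\phi(K)+\phi(L).\tag{A}
\end{gather}
We call $V(K)=\sum_{k}\phi_k(K)$ the \emph{realized welfare}. By (E), $0\le V(K)\le W(K)$. The realized construction $r$ need not be optimal.

There are many fair rules. One may select $r\in K$ by maximizing any linear function of the game, break ties lexicographically, and pay $\Sh(r)$. This includes the outcome of the rule of~\cite{DM2026}, where the creator selects the construction that maximizes her own Shapley value. Following~\cite{Green2005,ChambersGreen2005}, one may also fix $t\ge0$ and pay the Shapley value of
\[
S\longmapsto\max_{v\in K}\bigl[v(S)-t\,(W(K)-v(N))\bigr],
\]
which discounts each alternative by its inefficiency. The case $t=0$ is the \emph{envelope rule}
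\[
\phi^*(K)=\Sh(v_K).
\]

\paragraph{Ideas.}
Suppose that player $i$ finds a new lemma or a new subroutine. It may give rise to many new constructions, but it is of no use to a coalition that does not contain her. Accordingly, we write $K\preceq_iK'$, and say that $K'$ arises from $K$ by an \emph{idea} of player $i$, if $K\subseteq K'$ and
\[
(\forall v'\in K')\,(\exists v\in K)\,(\forall S\subseteq N\setminus\{i\})\qquad v'(S)=v(S).
\]
The player either discloses the idea and receives $\phi_i(K')$, or withholds it and receives $\phi_i(K)$. She withholds it only if she strictly gains by doing so.

\paragraph{Welfare guarantees.}
A rule \emph{guarantees} $\alpha\in(0,1]$ if at least a fraction $\alpha$ of the attainable welfare is realized in both cases:
\begin{gather}
(\forall K)\qquad V(K)\ge\alpha W(K),\tag{G1}\\
(\forall i\in N)\,(\forall K\preceq_iK')\qquad\phi_i(K)>\phi_i(K')\implies V(K)\ge\alpha W(K').\tag{G2}
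\end{gather}
Any player may be the one with the idea. For a rule that is invariant under renaming the players, it is equivalent to require (G2) for a single creator.

\subsection*{Results}
Our main result is that the envelope rule loses no welfare, and that the guarantee of any fair rule bounds its distance from the envelope rule.

\begin{theorem}\label{thm:main}
Let $2\le n\le\infty$.
\begin{enumerate}
\item The rule $\phi^*$ is fair and nonnegative, and $\phi^*_i(K')\ge\phi^*_i(K)$ whenever $K\preceq_iK'$. It guarantees $1$.
\item If a fair rule $\phi$ guarantees $\alpha\in(0,1]$, then for every result $K$ carried by $m$ players,
\[
\sum_{i\in N}\bigl|\phi_i(K)-\phi^*_i(K)\bigr|\le 60\,m^3\cdot\frac{1-\alpha}{\alpha^2n}\cdot W(K).
\]
\end{enumerate}
\end{theorem}

The bound vanishes when $\alpha=1$, and it vanishes for every $\alpha>0$ when $n=\infty$.

The proof of (2) first attaches an idea to a large joint project, which adds much welfare and gives its owner little credit. This shows that no idea can cost its owner much. We then build an auxiliary comparison between two results, in which each player gains at least the absolute error of her credit for $K$, up to a small loss. By efficiency, the total gain in this comparison is small.

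\begin{proof}
For (1), we have $v_{K+L}=v_K+v_L$. A player who is null in every construction is null in $v_K$, and two players who are symmetric in every construction are symmetric in $v_K$. The properties of the Shapley value now give fairness, nonnegativity, and $V(K)=W(K)$. If $K\preceq_iK'$, then $v_{K'}\ge v_K$, with equality on coalitions that do not contain $i$. Hence $\Delta_iv_{K'}\ge\Delta_iv_K$, and so $\phi_i^*(K')\ge\phi^*_i(K)$.

For (2), let $\phi$ be a fair rule that guarantees $\alpha$, and set
\[
\delta=\frac{1-\alpha}{\alpha n}.
\]
We start with two kinds of simple results. By (E), (N), and (S), $\phi(\{cu_T\})=\Sh(cu_T)$ for $c\ge0$. Every game $v$ satisfies an identity $v+\sum_Tc_Tu_T=\sum_Tc'_Tu_T$ with finite sums and nonnegative coefficients. Thus, as in~\cite{Shapley1953}, (A) gives
\begin{equation}\label{eq:single}
\phi(\{v\})=\Sh(v).
\end{equation}
Next, for $c>0$, (E) and (G1) give $V(\{0,cu_T\})=c$. By (N) and (S),
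\begin{equation}\label{eq:joint}
(\forall i\in T)\qquad\phi_i(\{0,cu_T\})=c/|T|.
\end{equation}

\medskip\noindent\emph{Step 1: an idea costs its owner little.} We claim that
\begin{equation}\label{eq:mono}
(\forall i\in N)\,(\forall L\preceq_iL')\qquad\phi_i(L')\ge\phi_i(L)-\delta W(L).
\end{equation}
Take a finite $T\ni i$ and $c>(1/\alpha-1)W(L)$, and let $L''=L'+\{0,cu_T\}$. Since $u_T$ vanishes on coalitions without $i$, we have $L\preceq_iL''$. Also,
\[
\alpha W(L'')\ge\alpha\,(W(L)+c)>W(L)\ge V(L).
\]
Hence (G2), (A), and \eqref{eq:joint} give $\phi_i(L)\le\phi_i(L'')=\phi_i(L')+c/|T|$. Take $T=N$ if $n$ is finite, and let $|T|\to\infty$ otherwise. Letting $c$ decrease to $(1/\alpha-1)W(L)$ proves \eqref{eq:mono}.

\medskip\noindent\emph{Step 2: the realized construction is nearly optimal.} We claim that if $L$ is carried by a set $M$ of $m\ge1$ players, then
\begin{equation}\label{eq:opt}
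V(L)\ge W(L)-\frac{m\delta}{\alpha}\,W(L).
\end{equation}
Choose $v\in L$ with $v(N)=W(L)$ and $c>(1/\alpha-1)W(L)$. Define
\[
L_0=L\cup\{v+cu_M\},\qquad L_1=L+\{0,cu_M\}.
\]
Every construction in $L$ has welfare less than $\alpha W(L_0)$. Thus, (E) and (G1) force $V(L_0)=W(L)+c$. By (A), $V(L_1)=V(L)+c$. Moreover, $L_0\preceq_iL_1$ for every $i\in M$, and the players outside $M$ receive nothing in either result. Summing \eqref{eq:mono} over $i\in M$, we obtain
\[
V(L)+c\ge W(L)+c-m\delta\,(W(L)+c).
\]
Letting $W(L)+c$ decrease to $W(L)/\alpha$ proves \eqref{eq:opt}.

\medskip\noindent\emph{Step 3: from results to functions.} From now on, fix $K$ carried by a set $M$ of $m$ players, and let $w=W(K)$. If $w=0$, all players are null and there is nothing to prove. Assume $w>0$, so that $m\ge1$. Let $\mathcal S$ be the family of nonempty subsets of $M$. We identify games carried by $M$ with vectors in $\mathbb R^{\mathcal S}$, and set $a(\varnothing)=0$ for every $a\in\mathbb R^{\mathcal S}$. Let
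\[
D=\{v(S):v\in K,\ S\subseteq M\}\subseteq[0,w],
\]
and let $\Gamma$ be the additive subgroup of $\mathbb R$ generated by $D$. It is finitely generated and torsion-free, so $\Gamma^{\mathcal S}\cong\mathbb Z^d$ for some $d$. Working in this lattice lets us avoid any continuity assumption.

Let $\Theta$ be the set of tuples $\theta=(\theta_S)_{S\in\mathcal S}$ of additive maps $\theta_S:\Gamma\to\mathbb R$. For finite, nonempty $A\subseteq\Gamma^{\mathcal S}$, define the support function
\[
(\forall\theta\in\Theta)\qquad h_A(\theta)=\max_{a\in A}\sum_{S\in\mathcal S}\theta_S(a(S)).
\]
Then $h_{A+B}=h_A+h_B$ and $h_{A\cup B}=\max\{h_A,h_B\}$. For results $A,B\subseteq\Gamma^{\mathcal S}$, we claim that
\begin{equation}\label{eq:hull}
h_A=h_B\implies\phi(A)=\phi(B).
\end{equation}
The elements of $\Theta$ are all the real linear functionals on $\mathbb Z^d$. Thus, $A$ and $B$ have the same convex hull in $\mathbb R^d$. It suffices to show that adding one $b\in B$ to $A$ leaves the credit unchanged, since repeating this gives $\phi(A)=\phi(A\cup B)$, and likewise $\phi(B)=\phi(A\cup B)$. A lattice point in the convex hull of lattice points is a rational convex combination of them. Hence $kb=a_1+\cdots+a_k$ for some $k\ge2$ and $a_1,\ldots,a_k\in A$. Let $\tilde A=A\cup\{b\}$. The sum of $k$ copies of $\tilde A$ then equals the sum of $A$ and $k-1$ copies of $\tilde A$. By (A), $k\phi(\tilde A)=\phi(A)+(k-1)\phi(\tilde A)$, which proves \eqref{eq:hull}.

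For an integer $s\ge1$, say that $f:\Theta\to\mathbb R$ has \emph{size} $s$ if $f=h_A-h_B$ for some finite, nonempty $A,B\subseteq\Gamma^{\mathcal S}\cap[-sw,sw]^{\mathcal S}$. If $f'=h_{A'}-h_{B'}$ has size $s'$, then $f\pm f'$ has size $s+s'$, and so does
\[
\min\{f,f'\}=h_{A+A'}-h_{(A+B')\cup(A'+B)}.
\]
Adding the vector $S\mapsto2sw|S|$ to every element of $A$ and $B$ makes these elements monotone and does not change $f$. Therefore, every $f$ of size $s$ has a representation
\begin{equation}\label{eq:rep}
f=h_A-h_B,\qquad A,B\subseteq\Gamma^{\mathcal S}\text{ results},\qquad W(A),W(B)\le(2m+1)sw.
\end{equation}
Whenever $f=h_A-h_B$ for results $A,B\subseteq\Gamma^{\mathcal S}$, define
\[
(\forall i\in M)\qquad\Lambda_i(f)=\phi_i(A)-\phi_i(B).
\]
If also $f=h_{A'}-h_{B'}$ for such results, then $h_{A+B'}=h_{A'+B}$. Thus, \eqref{eq:hull} and (A) show that $\Lambda_i$ is well defined, and that $\Lambda_i(f\pm f')=\Lambda_i(f)\pm\Lambda_i(f')$.

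\medskip\noindent\emph{Step 4: two inequalities.} Let $f$ have size $s$, and represent it as in \eqref{eq:rep}. Let $\theta^\circ\in\Theta$ have the identity map in coordinate $M$ and zero elsewhere, so that $h_A(\theta^\circ)=W(A)$ and $h_B(\theta^\circ)=W(B)$. Using $V(A)\le W(A)$, and applying \eqref{eq:opt} to $B$, we get
\begin{equation}\label{eq:sum}
\sum_{i\in M}\Lambda_i(f)=V(A)-V(B)\le f(\theta^\circ)+\frac{m\delta}{\alpha}\,(2m+1)sw.
\end{equation}

For $i\in M$, define $\pi_i:\Theta\to\Theta$ by
\[
(\forall S\in\mathcal S)\qquad(\pi_i\theta)_S=\begin{cases}\theta_S+\theta_{S\cup\{i\}},&i\notin S,\\0,&i\in S.\end{cases}
\]
Write $a^{-i}(S)=a(S\setminus\{i\})$ and $A^{-i}=\{a^{-i}:a\in A\}$. Then $h_A\circ\pi_i=h_{A^{-i}}$. Also, $A^{-i}$ is a result in which $i$ is null, and $W(A^{-i})\le W(A)$. The same holds for $B$. We claim that
\begin{equation}\label{eq:pos}
f\ge f\circ\pi_i\text{ on }\Theta\implies\Lambda_i(f)\ge-2\delta\,(2m+1)sw.
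\end{equation}
Let $A'=A+B^{-i}$ and $B'=B+A^{-i}$. By (A) and (N), $\phi_i(A')=\phi_i(A)$ and $\phi_i(B')=\phi_i(B)$. Since $h_{A'}-h_{B'}=f-f\circ\pi_i\ge0$, we have $h_{A'\cup B'}=h_{A'}$, and \eqref{eq:hull} gives $\phi(A'\cup B')=\phi(A')$. Each $a+b^{-i}\in A'$ agrees with $b+a^{-i}\in B'$ on all coalitions without $i$, so $B'\preceq_iA'\cup B'$. By \eqref{eq:mono},
\[
\phi_i(A)=\phi_i(A'\cup B')\ge\phi_i(B')-\delta W(B')\ge\phi_i(B)-2\delta\,(2m+1)sw,
\]
which is \eqref{eq:pos}.

\medskip\noindent\emph{Step 5: the potential.} Let $F=h_K-h_{\{v_K\}}$. It has size $1$, and by \eqref{eq:single},
\[
(\forall i\in M)\qquad\Lambda_i(F)=\phi_i(K)-\phi^*_i(K).
\]
We construct a function $\Phi$ of size $6m$ such that
\begin{equation}\label{eq:potential}
\Phi(\theta^\circ)=0\qquad\text{and}\qquad(\forall i\in M)\quad\Phi-\Phi\circ\pi_i\ge|F-F\circ\pi_i|.
\end{equation}
For $S\in\mathcal S$, define
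\[
\sigma_S(\theta)=\max_{x,y\in D}\theta_S(x-y),\qquad\rho_S(\theta)=\max_{x,y\in D,\ x\le y}\theta_S(x-y).
\]
Both are subadditive in $\theta_S$. Moreover, $0\le\rho_S\le\sigma_S$, and $|\theta_S(x-y)|\le\sigma_S(\theta)$ for all $x,y\in D$. Define
\[
g=\min_{S\in\mathcal S}\Bigl(\rho_S+\sum_{T\ne S}\sigma_T\Bigr),\qquad p_k=\sum_{T\ni k}\sigma_T\quad(k\in M),\qquad\Phi=2\sum_{k\in M}\min\{g,p_k\},
\]
where $T$ ranges over $\mathcal S$. Informally, $g$ measures how far $\theta$ is from evaluating a single coalition in an order-preserving way, and $p_k$ is the weight that $\theta$ puts on coalitions containing $k$.

We first compute the size. Each $p_k$ is the support function of a product of finite subsets of $\Gamma\cap[-w,w]$, so it has size $1$. Next,
\[
g=\Bigl(\sum_T\sigma_T+\sum_T\rho_T\Bigr)-\max_{S\in\mathcal S}\Bigl(\sigma_S+\sum_{T\ne S}\rho_T\Bigr).
\]
The first term is the support function of a sum of two such products, and the second is the support function of a union of such products. Hence $g$ has size $2$, and $\Phi$ has size $6m$. Taking $S=M$ in the definition of $g$ gives $g(\theta^\circ)=0$, so $\Phi(\theta^\circ)=0$.

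Fix $i\in M$. By subadditivity, $p_k\circ\pi_i\le p_k$ for $k\ne i$, and clearly $p_i\circ\pi_i=0$. We also have $g\circ\pi_i\le g$. To see this, let $S$ attain the minimum in $g(\theta)$. If $S=\{i\}$, then
\[
g(\pi_i\theta)\le\sum_T\sigma_T(\pi_i\theta)\le\sum_{T\ne\{i\}}\sigma_T(\theta)\le g(\theta).
\]
Otherwise, let $S_0=S\setminus\{i\}$ and $S_1=S\cup\{i\}$. Both belong to $\mathcal S$ and one of them is $S$, so
\[
g(\pi_i\theta)\le\rho_{S_0}(\pi_i\theta)+\sum_{T\ne S_0}\sigma_T(\pi_i\theta)
\le\rho_{S_0}(\theta)+\rho_{S_1}(\theta)+\sum_{T\ne S_0,S_1}\sigma_T(\theta)\le g(\theta).
\]
Thus, $\pi_i$ increases no summand of $\Phi$, and it sends the summand $k=i$ to zero. Consequently,
\begin{equation}\label{eq:drop}
\Phi-\Phi\circ\pi_i\ge2\min\{g,p_i\}.
\end{equation}

It remains to bound $F$. Writing $z_v=v-v_K$, we have
\[
F(\theta)=\max_{v\in K}\sum_T\theta_T(z_v(T)),\qquad F(\pi_i\theta)=\max_{v\in K}\sum_T\theta_T(z_v(T\setminus\{i\})).
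\]
Every value of $z_v$ has the form $x-y$ with $x,y\in D$ and $x\le y$. For a fixed $v$, the two sums differ only in the terms with $i\in T$, each by at most $2\sigma_T(\theta)$. Hence $|F-F\circ\pi_i|\le2p_i$. Moreover, $F\le\sum_T\rho_T\le g$. For every $S\in\mathcal S$, some $v\in K$ has $z_v(S)=0$, so $F\ge-\sum_{T\ne S}\sigma_T$. As $S$ is arbitrary, $F\ge-g$. Therefore $|F|\le g$, and
\[
|F-F\circ\pi_i|\le g+g\circ\pi_i\le2g.
\]
Together with \eqref{eq:drop}, these two bounds prove \eqref{eq:potential}.

\medskip\noindent\emph{Step 6: conclusion.} The functions $\Phi+F$ and $\Phi-F$ have size $6m+1$. By \eqref{eq:potential}, both satisfy the hypothesis of \eqref{eq:pos} for every $i\in M$. Hence
\[
(\forall i\in M)\qquad|\Lambda_i(F)|\le\Lambda_i(\Phi)+2\delta\,(2m+1)(6m+1)w.
\]
Summing over $i\in M$ and applying \eqref{eq:sum} to $\Phi$, we obtain
\[
\sum_{i\in M}|\phi_i(K)-\phi_i^*(K)|
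\le\frac{6m^2(2m+1)}{\alpha}\,\delta w+2m(2m+1)(6m+1)\,\delta w
\le\frac{(18+42)\,m^3}{\alpha}\,\delta w.
\]
Both rules pay zero outside $M$. Substituting the value of $\delta$ proves (2).
\end{proof}

Part (1) also applies when many players hold ideas at once. If disclosing more is always an idea in our sense, whatever the others have disclosed, then full disclosure is a weakly dominant strategy for everyone.

The envelope rule can also be written in the format of~\cite{DM2026}, where the creator picks any $r\in K$: when $W(K)>0$, pay $\frac{r(N)}{W(K)}\phi^*(K)$. The optimal constructions then maximize the credit of every player, and they are the only maximizers for every player with $\phi_i^*(K)>0$. This does not conflict with the impossibility in~\cite{DM2026}, since this rule does not satisfy their additivity or submodularity axioms.

\paragraph{All or nothing.}
Theorem~\ref{thm:main} shows that in an unbounded population the loss of welfare found in~\cite{DM2026} is shared by all fair rules but one.

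\begin{corollary}\label{cor:unique}
For every $n$, the envelope rule is the only fair rule that guarantees $1$. If $n=\infty$, then for every other fair rule $\phi$ and every $\varepsilon\in(0,1)$, at least one of the following holds:
\begin{itemize}
\item Some result $K$ has $V(K)<\varepsilon W(K)$.
\item For some $i$ and $K\preceq_iK'$, withholding is the unique best response of player $i$, and $V(K)<\varepsilon W(K')$.
\end{itemize}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $\alpha=1$. If $n=\infty$ and neither item holds, then $\phi$ guarantees $\varepsilon$, and Theorem~\ref{thm:main}(2) gives $\phi=\phi^*$.
\end{proof}

In particular, a fair rule with a positive guarantee in an unbounded population must pay for counterfactual contributions. If $m$ players can each obtain the result alone, so that $K=\{u_1,\ldots,u_m\}$, then a fraction $1-1/m$ of the credit goes to players whose work is not used. Such a rule must also reward bragging. By extending $\{0,u_1\}$ to $\{0,u_1,u_2\}$, player $2$ adds no welfare and takes half of the credit.

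\paragraph{Stronger manipulations.}
Uniqueness reduces other incentive questions to the study of one rule. We consider two of them: a creator may conceal a construction that works without her, or she may be paid by another player to withhold her idea.

\begin{corollary}
Suppose $n=\infty$ and $\alpha\in(0,1]$. No fair rule guarantees $\alpha$ and also satisfies $V(K)\ge\alpha W(K')$ throughout either of the following situations:
\begin{itemize}
\item $K\subseteq K'$ and $\phi_i(K)>\phi_i(K')$ for some $i$.
\item $K\preceq_iK'$ and $\phi_i(K)+\phi_j(K)>\phi_i(K')+\phi_j(K')$ for some $i\ne j$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(2), the only candidate is $\phi^*$. Fix $t>1/\alpha$. For the first item, take $K=\{u_1\}$ and $K'=\{u_1,tu_2\}$. The credit of player $1$ falls from $1$ to $1/2$. For the second, take a finite $T$ with $1\in T$, $2\notin T$, and $|T|>6t$, and let
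\[
K=\{0,u_{23}\},\qquad K'=\{0,u_{23},u_{13}\}+\{0,tu_T\}.
\]
Then $K\preceq_1K'$, and the joint credit of players $1$ and $2$ falls from $1/2$ to $1/3+t/|T|$. In both cases, $V(K)=1<\alpha W(K')$.
\end{proof}

\paragraph{Tightness in finite populations.}
For fixed $m\ge2$ and $\alpha\ge1/2$, the bound of Theorem~\ref{thm:main}(2) is tight up to a constant factor. We do not claim that its powers of $m$ and $1/\alpha$ are optimal.

\begin{observation}
Let $n<\infty$ and $1/(n+1)\le\alpha\le1$. There is a nonnegative fair rule $\phi$ that guarantees $\alpha$ and, for $K=\{u_1,u_2\}$, satisfies
\[
\sum_{i\in N}|\phi_i(K)-\phi^*_i(K)|=\frac{1-\alpha}{\alpha n}\,W(K).
\]
\end{observation}
\begin{proof}
Let $r_L$ be the lexicographically largest optimal construction of a result $L$. Then $r_{L+L'}=r_L+r_{L'}$. Set $t=(1-\alpha)/(\alpha n)\in[0,1]$ and
\[
\phi(L)=(1-t)\,\phi^*(L)+t\,\Sh(r_L).
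\]
This rule is nonnegative and fair, has $V=W$, and has the stated distance at $K$. Let $L\preceq_iL'$ and $\gamma=(W(L')-W(L))/n$. The coalition $N\setminus\{i\}$ has weight $1/n$ in $\Sh_i$, so $\phi_i^*(L')-\phi^*_i(L)\ge\gamma$. Since $r_{L'}(N\setminus\{i\})\le W(L)$, we also have $\Sh_i(r_{L'})\ge\gamma$, while $\Sh_i(r_L)\le W(L)$. Thus,
\[
\phi_i(L')-\phi_i(L)\ge\gamma-tW(L).
\]
If the left side is negative, then $W(L')<(1+tn)W(L)=V(L)/\alpha$. This proves (G2).
\end{proof}

\paragraph{Without additivity.}
Axiom (A) cannot be dropped from Corollary~\ref{cor:unique}. The following example is a nonlinear variant of the potential of Hart and Mas-Colell~\cite{HartMasColell1989}.

\begin{observation}
There is a rule other than $\phi^*$ that satisfies \textnormal{(E)}, \textnormal{(N)}, and \textnormal{(S)} and guarantees $1$.
\end{observation}
\begin{proof}
Given $K$, let $P(\varnothing)=0$. For finite, nonempty $S$, define $P(S)$ recursively as the unique real solution of
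\[
\sum_{j\in S}\bigl(P(S)-P(S\setminus\{j\})\bigr)^3=v_K(S).
\]
Let $\phi_i(K)=(P(M)-P(M\setminus\{i\}))^3$, where $M\ni i$ is a finite set carrying $K$. By induction, adding a null player to $S$ does not change $P(S)$. Hence $\phi$ is well defined and satisfies (N). By construction it satisfies (S), and (E) with $V=W$. Again by induction, an idea of player $i$ decreases no value of $P$ and leaves $P$ unchanged on sets without $i$. Thus, $\phi$ guarantees $1$. For $K=\{u_1+8u_{12}\}$ it pays $(8,1)$ to players $1$ and $2$, whereas $\phi^*$ pays $(5,4)$.
\end{proof}

\paragraph{With lotteries.}
Step 2 used the fact that the total credit is the value of a single construction. This allows random choices among constructions of equal welfare. It excludes lotteries between better and worse constructions, and the exclusion is necessary.

\begin{observation}
Weaken \textnormal{(E)} to require only that $V(K)$ is the expected welfare of some lottery over $K$. Then, for every $n\le\infty$, a rule other than $\phi^*$ satisfies the four axioms and guarantees $1/2$.
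\end{observation}
\begin{proof}
Let $R$ contain each player independently with probability $1/2$, and define
\[
y_K(S)=\mathbb E\max_{v\in K}\bigl(v(S)+v(S\cap R)\bigr),\qquad q_K(S)=\mathbb E\,v_K(S\cap R).
\]
The rule $\phi(K)=\frac12\bigl(\Sh(y_K)+\Sh(v_K)-\Sh(q_K)\bigr)$ satisfies (N), (S), and (A). We have
\[
\min_{v\in K}v(N)\le y_K(N)-q_K(N)\le W(K),
\]
where the lower bound follows by choosing, for each $R$, a construction that maximizes $v(R)$. Hence $V(K)$ is the expected welfare of a lottery, and $V(K)\ge W(K)/2$.

Owen's formula~\cite{Owen1972} states that $\Sh_i(v)=\int_0^1\mathbb E\,\Delta_iv(S_t)\,dt$, where $S_t$ contains each player other than $i$ independently with probability $t$. Since $\mathbb E\,\Delta_iq_K(S_t)=\frac12\mathbb E\,\Delta_iv_K(S_{t/2})$, it gives
\[
2\phi_i(K)=\Sh_i(y_K)+\int_{1/2}^1\mathbb E\,\Delta_iv_K(S_t)\,dt.
\]
An idea of player $i$ weakly increases $y_K$ and $v_K$, and leaves them unchanged on coalitions without her. Thus, neither term decreases, and (G2) holds. Finally, $K=\{u_1,2u_2\}$ has $V(K)=15/8<W(K)$, so $\phi\ne\phi^*$.
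\end{proof}

\begin{thebibliography}{99}

\bibitem{DM2026}
I.~Doron-Arad and E.~Mossel.
It pays to brag? On counterfactual fair credit.
arXiv:2611.29083, 2026.

\bibitem{Shapley1953}
L.~S.~Shapley.
A value for $n$-person games.
In H.~W.~Kuhn and A.~W.~Tucker, editors,
\emph{Contributions to the Theory of Games, Volume II},
pages 307--318. Princeton University Press, 1953.

\bibitem{Selberg1949}
A.~Selberg.
An elementary proof of the prime-number theorem.
\emph{Annals of Mathematics}, 50(2):305--313, 1949.

\bibitem{Green2005}
J.~R.~Green.
Compensatory transfers in two-player decision problems.
\emph{International Journal of Game Theory}, 33(2):159--180, 2005.

\bibitem{ChambersGreen2005}
C.~P.~Chambers and J.~R.~Green.
Additive rules for the quasi-linear bargaining problem.
Working paper, 2005.

\bibitem{Moulin1992}
H.~Moulin.
An application of the Shapley value to fair division with money.
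\emph{Econometrica}, 60(6):1331--1349, 1992.

\bibitem{Young1985}
H.~P.~Young.
Monotonic solutions of cooperative games.
\emph{International Journal of Game Theory}, 14(2):65--72, 1985.

\bibitem{Postlewaite1979}
A.~Postlewaite.
Manipulation via endowments.
\emph{Review of Economic Studies}, 46(2):255--262, 1979.

\bibitem{CurelloJindani2026}
G.~Curello and S.~Jindani.
Social choice with transfers.
arXiv:2502.00308, version of November 2026.

\bibitem{HartMasColell1989}
S.~Hart and A.~Mas-Colell.
Potential, value, and consistency.
\emph{Econometrica}, 57(3):589--614, 1989.

\bibitem{Owen1972}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18(5, Part 2):64--79, 1972.

\end{thebibliography}
\end{document}
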